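# Oracle complexity of the split common fixed point problem with faulty mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split common fixed point problem when up to $k$ unidentified mappings in the image space are arbitrary. The remaining mappings are demicontractive and admit a solution of norm at most $R$. No continuity or demiclosedness is assumed. The task is to make every residual at most $\varepsilon$, with at most $s\geqslant k$ exceptions in the image space. Let $\kappa\geqslant1$ be the ratio $R/\varepsilon$, rescaled by the demicontractive constants and the norm of the linear operator. Let $d$ be the dimension of the domain, and put $n=\min\{d,k\kappa^2/s\}$ and $\Lambda=\binom{s+n}{k}/\binom{s}{k}$. We prove that a deterministic algorithm solves the problem with $\Lambda^{O(1)}$ evaluations, times a polynomial in $\kappa$ and the number of mappings. Conversely, every randomized algorithm needs $\Lambda^{\Omega(1)}$ evaluations, up to a factor $O(k)$, even for metric projections. The lower bound holds for all $k,s,\kappa$ in infinite dimension. In finite dimension it holds if $s\geqslant 65k/64$, or $d\geqslant2k$, or $\kappa\geqslant8k^2$.

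**Keywords:** Split common fixed point problem, demicontractive mappings, percentage violation constraints, oracle complexity, space dilation, centerpoint.

**2020 MSC:** 47H10, 90C25, 68Q25.

## 1. Introduction

The constraints of an inverse problem are often incompatible. In image reconstruction a few measurements may be grossly wrong, and in radiation therapy a prescribed fraction of the dose bounds may be exceeded. In neither case does one know in advance which constraints to give up.

A standard model for compatible constraints is the split common fixed point problem (SCFPP) of Censor and Segal [6], which extends the split feasibility problem of Censor and Elfving [5]. Let $H_1,H_2$ be real Hilbert spaces and $A:H_1\to H_2$ a nonzero bounded linear operator. Given $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$, one seeks

$$x^*\in\bigcap_{i=1}^t\mathrm{Fix}(U_i)\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^r\mathrm{Fix}(T_j).\tag{1.1}$$

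Wang and Xu [21] solved (1.1) for directed mappings by a cyclic method. Moudafi [15] treated two demicontractive mappings, and Wang and Cui [20] treated finite families without a continuity assumption. Zong and Tang [22] studied the weak convergence of the mixed iteration

$$u_l=x_l+\gamma A^*\sum_{j=1}^r\eta_j(T_j-I)Ax_l,\qquad x_{l+1}=(1-\alpha_l)u_l+\alpha_lU_{[l]}u_l,$$

where $[l]$ is a cyclic index, and of a companion scheme. They describe the subject as a search for conditions on the mappings under which an algorithm exists.

These results require every mapping to be well behaved and every constraint to be satisfiable. We ask what it costs to assume nothing about some of the mappings. Fix $R,\varepsilon>0$, $\beta,\mu\in[0,1)$ and integers $1\leqslant k\leqslant s$, and assume the following.

**(H)** Each $U_i$ is $\beta$-demicontractive. There are an unknown set $F\subset\{1,\dots,r\}$ with $|F|\leqslant k$ and a point $z\in\bigcap_i\mathrm{Fix}(U_i)$ with $\|z\|\leqslant R$ such that, for each $j\notin F$, the mapping $T_j$ is $\mu$-demicontractive and $Az\in\mathrm{Fix}(T_j)$.

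The problem is to find $x$ with

$$\max_i\|U_ix-x\|\leqslant\varepsilon\quad\text{and}\quad\#\{j:\|T_jAx-Ax\|>\varepsilon\}\leqslant s.\tag{1.2}$$

Brooke, Censor and Gibali [4] considered such percentage violation constraints within the SCFPP. Their convergence theory covers convex constraints and leaves the nonconvex case open. For linear equations, Kaczmarz methods tolerate corrupted rows under conditions on the matrix [10, 19]. For explicit linear constraints in $\mathbb R^d$, Matoušek [14] gave algorithms for $s=k$. The ratio $s/k=d+1$ is attainable in polynomial time [1], and so is $O(d/\log d)$ for equations [3].

The closest dimension-free result known to us is due to Diakonikolas, Kane and Manurangsi [8]. They learn half-spaces with margin $1/\kappa$, to within $\alpha$ times the optimal error plus $\eta$, in time $\mathrm{poly}(d)(1/\eta)^{\tilde O(\kappa^2/\alpha^2)}$. For constant $\alpha$ they prove a lower bound $2^{\kappa^{2-o(1)}}$ under the randomized exponential time hypothesis. Their constraints are explicit half-spaces, whereas ours are nonlinear and known only through evaluations.

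Our aim is to determine the number of evaluations needed for (1.2). Put $m=t+r$ and $d=\dim H_1\in\mathbb N\cup\{\infty\}$, and let

$$\sigma=\frac\varepsilon2\min\Big\{1-\beta,\frac{1-\mu}{\|A\|}\Big\},\qquad\kappa=\frac R\sigma,\qquad n=\min\Big\{d,\frac{k\kappa^2}s\Big\}.$$

We assume $\kappa\geqslant1$ throughout. For real $h\geqslant0$ define

$$\Lambda(h)=\binom{s+h}{k}\Big/\binom sk=\prod_{j=1}^k\Big(1+\frac h{s-k+j}\Big).\tag{1.3}$$

There are two main results, in which $C,c>0$ are absolute constants.

(i) Under (H), a deterministic algorithm solves (1.2) with at most $Cm^2\kappa^5\Lambda(n)^C$ evaluations (Theorem 3.10).

(ii) Suppose that $s\geqslant65k/64$, or $d\geqslant2k$, or $\kappa\geqslant8k^2$. Then every randomized algorithm needs at least $c\Lambda(n)^c/k-1$ evaluations, even if $A=I$ and all the mappings are projections (Theorem 4.1). This bound is unconditional.

For example, let $\alpha=s/k\geqslant2$ and $s\geqslant n$. Up to polynomial factors, the complexity is then

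$$\exp\Theta\big(\min\{d/\alpha,\ \kappa^2/\alpha^2\}\big).$$

For $s=k$ and $d=\infty$ it is $\binom{k+\kappa^2}{k}^{\Theta(1)}$, again up to polynomial factors. Wherever (ii) applies, discontinuous demicontractive mappings are therefore only polynomially harder than projections.

## 2. Preliminaries

An *evaluation* is the computation of one mapping $U_i$ or $T_j$ at one point. An algorithm knows $A,R,\varepsilon,\beta,\mu,k,s$ and may choose its points adaptively. Only evaluations are counted. We write $\Delta=s-k$, and $a\otimes a$ denotes the operator $x\mapsto\langle a,x\rangle a$. The values of the absolute constants $C,c$ may change between statements.

**Definition 2.1.** A mapping $T$ with $\mathrm{Fix}(T)\neq\emptyset$ is *$\beta$-demicontractive* if $\|Tx-q\|^2\leqslant\|x-q\|^2+\beta\|Tx-x\|^2$ for all $x$ and all $q\in\mathrm{Fix}(T)$. Equivalently,

$$\langle Tx-x,q-x\rangle\geqslant\tfrac{1-\beta}2\|Tx-x\|^2.\tag{2.1}$$

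The projection $P_K$ onto a nonempty closed convex set $K$ is $0$-demicontractive. The point $P_Kx\in K$ is characterized by

$$\langle x-P_Kx,y-P_Kx\rangle\leqslant0\quad\text{for all }y\in K.\tag{2.2}$$

We label the mappings $U_i$ by a set $J_0$ and the mappings $T_j$ by a disjoint set $J$, and we fix an order on $J_0\cup J$.

**Definition 2.2.** A *cut system* assigns to each $x\in H_1$ a set $V(x)\subset J_0\cup J$ and unit vectors $a_i(x)$, $i\in V(x)$. A *query* at $x$ returns these data. The point $x$ is a *solution* if $V(x)\subset J$ and $|V(x)|\leqslant s$. The system is *admissible* if there are $z$ with $\|z\|\leqslant\kappa$ and $F\subset J$ with $|F|\leqslant k$ such that

$$\langle a_i(x),z-x\rangle\geqslant1\quad\text{for all }x\text{ and all }i\in V(x)\setminus F.\tag{2.3}$$

**Lemma 2.3.** *Under* (H) *there is an admissible cut system for which a query costs $m$ evaluations, and $x$ is a solution exactly when $\sigma x$ satisfies* (1.2).

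*Proof.* Let $V(x)$ consist of the indices whose residual at $y=\sigma x$ exceeds $\varepsilon$. Obtain the unit vectors by normalizing $U_iy-y$ or $A^*(T_j-I)Ay$, using a fixed unit vector if the latter vanishes.

Take $z,F$ from (H). For $i\in V(x)\cap J_0$, inequality (2.1) gives $\langle a_i(x),z-y\rangle\geqslant(1-\beta)\varepsilon/2\geqslant\sigma$. For $j\in(V(x)\cap J)\setminus F$, put $g=(T_j-I)Ay$. Then

$$\langle A^*g,z-y\rangle\geqslant\tfrac{1-\mu}2\|g\|^2>0,\qquad\|A^*g\|\leqslant\|A\|\,\|g\|,$$

so $\langle a_j(x),z-y\rangle\geqslant\sigma$. Hence (2.3) holds for $z/\sigma$. □

**Lemma 2.4.** *The function $\Lambda$ is increasing and has the following properties.*

(i) *$(1+h/s)^k\leqslant\Lambda(h)$, and $\Lambda(ah)\leqslant\Lambda(h)^a$ for $a\geqslant1$.*

(ii) *If $h$ is an integer, then $\Lambda(h)=\prod_{j=1}^h\big(1+\frac k{\Delta+j}\big)$.*

(iii) *If $h>0$, then $\ln\Lambda(h)\leqslant k\ln\big(1+\frac hs\big)+h\ln\big(1+\frac k{\Delta+h}\big)$.*

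*Proof.* Part (i) follows from (1.3) and Bernoulli's inequality. Both sides of (ii) equal $(s+h)!\,\Delta!/(s!\,(\Delta+h)!)$. For (iii), integration by parts gives

$$\ln\Lambda(h)\leqslant\int_\Delta^s\ln\Big(1+\frac hu\Big)du=k\ln\Big(1+\frac hs\Big)+\int_\Delta^s\frac{u-\Delta}u\cdot\frac h{u+h}\,du,$$

and $(u-\Delta)/u\leqslant1$. □

**Lemma 2.5** (Helly; Rado [16]). *If finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do at most $d+1$ of them. Every finite Borel measure $\nu$ on $\mathbb R^d$ has a centerpoint: a point such that each closed half-space containing it has measure at least $\nu(\mathbb R^d)/(d+1)$.*

The next lemma combines the sampling identity of Gärtner and Welzl [9] with a thinning argument in the style of Clarkson and Shor [7].

**Lemma 2.6.** *Let $G\subset J$ with $|J\setminus G|\leqslant k$, and let $h\geqslant1$ be an integer. Suppose that each $S\subset G$ is assigned sets $W(S)\subset G\setminus S$ and $B(S)\subset S$ such that $|B(S)|\leqslant h$ and*

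$$W(S')=W(S)\quad\text{whenever }B(S)\subset S'\subset S.$$

*Let $S^*$ contain each element of $J$ independently with probability $2h/(2h+s+1)$. Then*

$$\mathbb P\big(S^*\subset G\text{ and }|W(S^*)|\leqslant\Delta\big)\geqslant\tfrac12\Lambda(h)^{-3}.$$

*Proof.* Put $q^*=2h/(2h+s+1)$ and $q=2h/(2h+\Delta+1)$. Let $S$ contain each element of $G$ independently with probability $q$. If $i\in S\setminus B(S)$, then $W(S\setminus\{i\})=W(S)$, and this set does not contain $i$. Therefore

$$\mathbb E|W(S)|=\frac{1-q}q\sum_{i\in G}\mathbb P\big(i\in S,\ i\in W(S\setminus\{i\})\big)\leqslant\frac{1-q}q\,h=\frac{\Delta+1}2 .$$

By Markov's inequality, $|W(S)|\leqslant\Delta$ with probability at least $1/2$.

Generate $S^*\cap G$ by retaining each element of $S$ with probability $q^*/q$, and generate $S^*\setminus G$ independently. Given $S$, the event $B(S)\subset S^*\subset S$ has probability at least $(q^*/q)^h(1-q^*)^k$. By Lemma 2.4,

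$$\Big(\frac q{q^*}\Big)^h=\Big(1+\frac k{2h+\Delta+1}\Big)^h\leqslant\Lambda(h),\qquad(1-q^*)^{-k}=\Big(1+\frac{2h}{s+1}\Big)^k\leqslant\Lambda(h)^2.$$

Multiplying the three estimates proves the lemma. □

## 3. Iterative algorithms for solving problem (1.2)

We work with an admissible cut system, and $z,F$ are as in (2.3). An algorithm *succeeds* if it queries a solution. The first method applies a sequential iteration to a random subfamily.

**Algorithm 3.1** (Sequential iteration on a random subfamily). Put $h=\lfloor\kappa^2\rfloor$, draw $S^*$ as in Lemma 2.6, and set $x_0=0$. For $l=0,\dots,h$, query $x_l$. Stop if $V(x_l)\cap(J_0\cup S^*)$ is empty. Otherwise let $i$ be its least element and set

$$x_{l+1}=x_l+a_i(x_l).$$

**Theorem 3.2.** *Algorithm 3.1 succeeds with probability at least $\frac12\Lambda(\kappa^2)^{-3}$.*

*Proof.* Let $G=J\setminus F$, and run the iteration with a set $S\subset G$ in place of $S^*$. By (2.3), each step decreases $\|x_l-z\|^2$ by at least $1$. The run therefore stops at a point $x(S)$ after at most $h$ steps.

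Let $B(S)$ consist of the indices of $S$ that were used, and put $W(S)=V(x(S))\cap G$. Deleting unused indices does not change the run (this is the stability property exploited in [11]). Thus Lemma 2.6 applies. If $|W(S)|\leqslant\Delta$, then $x(S)$ is a solution, because $V(x(S))\subset W(S)\cup F$. □

When $s/k$ is large, we need to replace $\kappa^2$ in this bound by $k\kappa^2/s$. The next method does so by tolerating steps along faulty directions. It uses rank-one changes of the metric, as in Shor's space dilation [18], but chooses their signs at random. Put

$$\Gamma=\Big(\frac{k\kappa}s\Big)^2,\qquad\lambda=\max\Big\{1,\ k\ln\Big(1+\frac\Gamma k\Big)\Big\},\qquad\theta=\frac{2^{21}\sqrt\lambda}\kappa,\qquad N=\lceil2^{17}\kappa^2\rceil.$$

Let $\rho=0$ if $\Gamma\leqslant k$, and $\rho=s/(4N)$ otherwise. In the latter case $s<\kappa^2$, so $\rho<1$.

**Algorithm 3.3** (Random space dilation with discarding). Start with $x=0$, $M=I$ and $D=\emptyset$. Repeat the following steps $N$ times.

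1. Query $x$. Stop if $x$ is a solution or if $V(x)\subset D$.
2. If $V(x)\cap J_0\ne\emptyset$, let $i$ be its least element. Otherwise draw $i$ uniformly from $V(x)\setminus D$. Put $a=a_i(x)$ and $w=1/\langle M^{-1}a,a\rangle$.
3. Make one of the following mutually exclusive moves, or no move with the remaining probability:

$$\begin{aligned}
x&\leftarrow x+\tfrac1{64}\sqrt w\,M^{-1}a&&\text{with probability }1/2,\\
M&\leftarrow M-\tfrac14w\,a\otimes a&&\text{with probability }\theta/512,\\
M&\leftarrow M+\tfrac14w\,a\otimes a&&\text{with probability }5\theta/512,\text{ provided that }w<1/2.
\end{aligned}$$

4. If $i\in J$, add $i$ to $D$ with probability $\rho$, independently of step 3.

We use this algorithm only when $\theta\leqslant1$. The Cauchy–Schwarz inequality gives $w\,a\otimes a\leqslant M$, so $M$ remains positive and invertible. Since $M-I$ has finite rank, we can define

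$$\Phi(x,M)=\theta\langle M(z-x),z-x\rangle+\operatorname{tr}(M-I)-\ln\det M.$$

This function is nonnegative, because $u-1-\ln u\geqslant0$ for $u>0$.

**Lemma 3.4.** *Let $0<\theta\leqslant1$ and let $a$ be any unit vector. Denote by $\Phi,\Phi'$ the values before and after step 3. Then*

$$\mathbb E\,e^{-\theta(\Phi'-\Phi)}\geqslant1-\theta/2.$$

*If $\langle a,z-x\rangle\geqslant1$, then $\mathbb E\,e^{-\theta(\Phi'-\Phi)}\geqslant1+2^{-13}\theta^2$.*

*Proof.* Put $v=\sqrt w\,\langle a,z-x\rangle$ and $\zeta=w+\theta v^2$, and define $X$ by

$$\mathbb E\,e^{-\theta(\Phi'-\Phi)}=1+\frac{\theta^2}{256}X.$$

It suffices to show that $X\geqslant-68/\theta$ always, and that $X\geqslant1/32$ when $v\geqslant\sqrt w$.

The translation changes $\Phi$ by $\theta(2^{-12}-v/32)$. Since $e^u\geqslant1+u$, it contributes at least $4v-1/32$ to $X$.

The move $M\leftarrow M+\xi w\,a\otimes a$, with $\xi=\pm1/4$, adds $\xi w$ to the trace and multiplies the determinant by $1+\xi$. It therefore changes $\Phi$ by

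$$\xi\zeta-\ln(1+\xi)\leqslant\xi(\zeta-1)+\tfrac1{16}.$$

Let $e_\pm$ be the corresponding values of $e^{-\theta(\Phi'-\Phi)}$. Then

$$e_\pm\geqslant1\pm\frac{\theta(1-\zeta)}4-\frac\theta{16},\tag{3.1}$$

$$\frac{e_++e_-}2\geqslant e^{-\theta/16}\cosh\frac{\theta(\zeta-1)}4\geqslant1-\frac\theta{16}+\frac{\theta^2(\zeta-1)^2}{64}.\tag{3.2}$$

First, let $w\geqslant1/2$. By (3.1),

$$X\geqslant4v-\frac1{32}+\frac{\zeta-1}8-\frac1{32}\geqslant4v+\frac{\theta v^2}8-\frac18.$$

This is at least $-33/\theta$ for every $v$, and at least $2$ when $v\geqslant\sqrt w$.

Second, let $w<1/2$. The changes of metric contribute

$$\frac\theta{256}\Big[2(e_+-1)+\Big(\frac{e_++e_-}2-1\Big)\Big]$$

to $\mathbb E\,e^{-\theta(\Phi'-\Phi)}-1$. By (3.1) and (3.2),

$$X\geqslant4v-\frac1{32}+\frac{1-\zeta}2-\frac3{16}+\frac{\theta(\zeta-1)^2}{64}.$$

We have $1-\zeta\geqslant\frac12-\theta v^2$ and $(\zeta-1)^2\geqslant\theta^2v^4-2\theta v^2$. With $u=\theta v$, it follows that

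$$X\geqslant\frac1{32}+\frac1\theta\Big(4u-u^2+\frac{u^4}{64}\Big).$$

The expression in parentheses is at least $-4-2u^2+u^4/64\geqslant-68$. For $u\geqslant0$ it is nonnegative, because the arithmetic–geometric mean inequality gives $2u+2u+u^4/64\geqslant3\cdot16^{-1/3}u^2\geqslant u^2$. □

**Theorem 3.5.** *If $s\geqslant2k$ and $\theta\leqslant1$, then Algorithm 3.3 succeeds with probability at least $\frac14\exp(-2^{43}\lambda)$.*

*Proof.* First, we control the size of $D$. Attach to each iteration two independent coins, each showing heads with probability $\rho$. In step 4, use the first coin if $i\notin F$ and the second if $i\in F$. This does not change the law of the algorithm.

By Markov's inequality, with probability at least $1/2$ the first coins show at most $s/2$ heads. Condition on any such outcome of these coins. Then $|D|\leqslant s/2+k\leqslant s$ throughout, so the algorithm can stop early only at a solution.

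Second, put $\chi=1$ if $\rho=0$, and $\chi=1+2\theta/\rho$ otherwise. Define

$$Y=e^{-\theta\Phi(x,M)}\chi^{-|F\setminus D|}\leqslant1,\qquad\eta=2^{-14}\theta^2.$$

We claim that each iteration that does not stop multiplies $Y$ by at least $1+\eta$ in conditional expectation, and that $\chi^k\leqslant e^{\theta^2\kappa^2}$.

Suppose that $\Gamma\leqslant k$. Then $\chi=1$ and $D=\emptyset$, so step 2 selects an element of $F$ with probability at most $k/s$. Since $\lambda\geqslant\Gamma/2$, we have $k/s\leqslant2^{-20}\theta$. By Lemma 3.4, the expected factor is at least

$$1+2^{-13}\theta^2-\frac ks\Big(2^{-13}\theta^2+\frac\theta2\Big)\geqslant1+\eta.$$

Suppose that $\Gamma>k$. If $i\notin F$, Lemma 3.4 gives the required factor directly. If $i\in F$, step 4 contributes the independent expected factor $1+\rho(\chi-1)=1+2\theta$, and $(1-\theta/2)(1+2\theta)\geqslant1+\eta$. Moreover $\lambda\leqslant\Gamma$ and $N\leqslant2^{18}\kappa^2$, so

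$$\chi-1=\frac{8\theta N}s\leqslant\frac{2^{42}\sqrt{\lambda\Gamma}}k\leqslant\frac{2^{42}\Gamma}k.$$

Bernoulli's inequality now gives $\chi^k\leqslant e^{2^{42}\lambda}=e^{\theta^2\kappa^2}$. This proves the claim.

Finally, let $Y_l$ be the value of $Y$ after $l$ iterations, and let $\tau$ be the first $l$ at which $x$ is a solution. The process $Y_{l\wedge\tau}(1+\eta)^{-(l\wedge\tau)}$ is a submartingale. Hence

$$e^{-2\theta^2\kappa^2}\leqslant Y_0\leqslant\mathbb P(\tau<N)+(1+\eta)^{-N}\leqslant\mathbb P(\tau<N)+e^{-4\theta^2\kappa^2}.$$

The conditional probability of success is thus at least $\frac12e^{-2\theta^2\kappa^2}$. Removing the conditioning costs a factor of at most $2$. □

**Corollary 3.6.** *For all $1\leqslant k\leqslant s$ and $\kappa\geqslant1$, one of Algorithms 3.1 and 3.3, selected from these parameters alone, succeeds with probability at least $c\Lambda(k\kappa^2/s)^{-C}$. It makes at most $2^{18}\kappa^2$ queries, even on a system that is not admissible.*

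*Proof.* If $s<2k$, then $\Lambda(\kappa^2)\leqslant\Lambda(k\kappa^2/s)^2$, and Theorem 3.2 applies. Let $s\geqslant2k$, and note that $\lambda\leqslant1+\ln\Lambda(k\kappa^2/s)$ by Lemma 2.4. If $\theta\leqslant1$, use Theorem 3.5. If $\theta>1$, then

$$\ln\Lambda(\kappa^2)\leqslant\frac{k\kappa^2}{\Delta+1}\leqslant\kappa^2<2^{42}\lambda,$$

and Theorem 3.2 again suffices. □

In finite dimension we use a centerpoint theorem that allows for faulty indices. Write $\mathcal F=\{E\subset J:|E|\leqslant k\}$.

**Lemma 3.7.** *Let $\nu$ be a Borel probability measure on $\mathbb R^d\times\mathcal F$, and put $\delta=\Lambda(d+1)^{-3}/(2d+2)$. There are $x\in\mathbb R^d$ and $D\subset J$ with $|D|\leqslant s$ such that*

$$\nu\{(y,E):i\notin E,\ \langle a,y-x\rangle\leqslant0\}\geqslant\delta\tag{3.3}$$

*for every $i\in(J_0\cup J)\setminus D$ and every unit vector $a$.*

*Proof.* For $i\in J$, let $K_i$ be the set of points $x$ that satisfy (3.3) for every unit vector $a$. Define $K_*$ in the same way, omitting the condition $i\notin E$. That condition is automatic for $i\in J_0$. For fixed $a$, right continuity of distribution functions shows that (3.3) describes a closed half-space or the empty set. All the sets $K_i,K_*$ are therefore closed and convex.

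Suppose that the lemma fails. Then every point of $K_*$ lies outside at least $s+1$ of the sets $K_i$. Put $K(S)=K_*\cap\bigcap_{i\in S}K_i$.

Fix $E\in\mathcal F$, and let $S\subset G=J\setminus E$. If $K(S)$ is empty, put $W(S)=\emptyset$. Otherwise let $x(S)$ be its point of least norm, and put $W(S)=\{i\in G:x(S)\notin K_i\}$. In the latter case $|W(S)|\geqslant\Delta+1$.

Helly's theorem supplies the sets $B(S)$ of Lemma 2.6, with $h=d+1$. If $K(S)$ is empty, apply it to $K_*$ and the $K_i$, $i\in S$. Otherwise apply it with $K_*$ replaced by $K_*\cap\{y:\|y\|<\|x(S)\|\}$. In each case let $B(S)$ consist of the selected indices. For $B(S)\subset S'\subset S$, we get $K(S')=\emptyset$ in the first case and $x(S')=x(S)$ in the second. Consequently,

$$\mathbb P\big(S^*\cap E=\emptyset\text{ and }K(S^*)=\emptyset\big)\geqslant(d+1)\delta.$$

The law of $S^*$ does not depend on $E$. Integrating with respect to $\nu$, we find $S\subset J$ such that

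$$K(S)=\emptyset,\qquad\nu\{(y,E):E\cap S=\emptyset\}\geqslant(d+1)\delta.$$

Restrict $\nu$ to the latter event and take a centerpoint of its marginal on $\mathbb R^d$. This point belongs to $K(S)$, a contradiction. □

The resulting method combines centerpoint cuts [2] with the volume argument for searching with lies [17].

**Algorithm 3.8** (Centerpoint iteration in $\mathbb R^d$). Let $Z_0=\{y:\|y\|\leqslant\kappa+1\}\times\mathcal F$, equipped with the product of Lebesgue and counting measure. Given $Z_l$, apply Lemma 3.7 to the normalized measure on $Z_l$, and query the resulting point $x_l$. Stop if it is a solution. Otherwise set

$$Z_{l+1}=\{(y,E)\in Z_l:\langle a_i(x_l),y-x_l\rangle>0\text{ for all }i\in V(x_l)\setminus E\}.$$

**Theorem 3.9.** *If $d<\infty$, then Algorithm 3.8 succeeds after at most*

$$1+(2d+2)\,\Lambda(d)^6\big(d\ln(\kappa+1)+r\big)$$

*queries.*

*Proof.* By (2.3), the pairs $(y,F)$ with $\|y-z\|<1$ are never removed. They form a fraction at least $(\kappa+1)^{-d}2^{-r}$ of $Z_0$. If $x_l$ is not a solution, then $V(x_l)$ contains an index outside the set $D$ of Lemma 3.7. At least a fraction $\delta$ of $Z_l$ is then removed. The number of unsuccessful queries is therefore at most $\delta^{-1}(d\ln(\kappa+1)+r)$. It remains to use $\Lambda(d+1)\leqslant\Lambda(d)^2$. □

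We now prove the main upper bound. Randomness is removed by a weighting argument of the type used in [13].

**Theorem 3.10.** *Assume* (H), *$1\leqslant k\leqslant s$ and $\kappa\geqslant1$. There is a deterministic algorithm that solves* (1.2) *with at most $Cm^2\kappa^5\Lambda(n)^C$ evaluations.*

*Proof.* We use the cut system of Lemma 2.3. If $n=d$, then $d\leqslant\kappa^2$, and Theorem 3.9 gives the result. Assume that $n=k\kappa^2/s$.

Apply Corollary 3.6 with $2\kappa$ in place of $\kappa$, and rescale. This gives a randomized procedure for systems in which $\|z\|\leqslant\kappa$ and the right side of (2.3) is $1/2$. It makes at most $N_0=2^{20}\kappa^2$ queries and succeeds with probability at least $p=c\Lambda(n)^{-C}$.

For each $E\in\mathcal F$, collect the inequalities $\langle a_i(x),y-x\rangle\geqslant1$ received so far with $i\notin E$. Call $E$ *alive* if some $y$ of norm at most $\kappa$ satisfies them all, and let $z_E$ be the one of least norm. Give $E$ the weight $e^{-\|z_E\|^2}$ if it is alive, and $0$ otherwise. The total weight starts at no more than $2^r$. It never falls below $e^{-\kappa^2}$, since $F$ remains alive.

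Say that an answer $(V,(a_i)_{i\in V})$ at $x$ *refutes* an alive set $E$ if $\langle a_i,z_E-x\rangle<1/2$ for some $i\in V\setminus E$. We claim that there is a point $x$ at which every possible unsuccessful answer refutes at least a fraction $p/N_0$ of the weight.

Suppose not. Choose at each point an unsuccessful answer that refutes a smaller fraction. These answers form a cut system $\mathcal C$ without solutions. For an alive $E$, obtain $\mathcal C_E$ by deleting from each answer the indices that refute $E$. Then $\mathcal C_E$ satisfies (2.3) for $(z_E,E)$, with right side $1/2$.

Run the randomized procedure on $\mathcal C$ and on $\mathcal C_E$ with the same random choices. The runs agree until $E$ is refuted. The run on $\mathcal C$ must therefore refute each alive $E$ with probability at least $p$. But every run on $\mathcal C$ refutes less than a fraction $p$ of the weight. This contradiction proves the claim.

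The deterministic algorithm repeatedly queries a point given by the claim. If $E$ is refuted and stays alive, its new point $z_E'$ satisfies $\|z_E'-z_E\|>1/2$. By (2.2),

$$\|z_E'\|^2\geqslant\|z_E\|^2+\|z_E'-z_E\|^2\geqslant\|z_E\|^2+\tfrac14.$$

Thus each refuted set loses at least one fifth of its weight, and no weight increases. An unsuccessful query multiplies the total weight by at most $1-p/(5N_0)$. There are at most $5N_0(\kappa^2+r)/p$ such queries, and each query costs $m$ evaluations. □

**Remark 3.11.** A run of Algorithm 3.1 or 3.3 takes a number of vector operations polynomial in $m$ and $\kappa$, since $M^{-1}$ has a rank-one update. For the deterministic methods we bound only the number of evaluations. The proofs do not use which space a mapping acts on. Any known collection of the mappings may therefore serve as the obligatory family $J_0$, with $r=|J|$.

## 4. Lower bounds

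We show that the function $\Lambda(n)$ is already forced by the multiple-set split feasibility problem. Throughout this section $H_2=H_1$, $A=I$, $t=1$ and $\beta=\mu=0$, so $\kappa=2R/\varepsilon$.

**Theorem 4.1.** *Let $1\leqslant k\leqslant s$ and $\kappa\geqslant1$. Suppose that $s\geqslant65k/64$, or $d\geqslant2k$, or $\kappa\geqslant8k^2$. There is a family of instances satisfying* (H) *in which the $T_j$ are projections onto $r\leqslant2k\kappa$ fixed half-spaces and $U_1$ is the projection onto a compact convex set, with the following property.*

*If a randomized algorithm evaluates $U_1$ at most $N$ times and solves* (1.2) *on each instance with probability at least $2/3$, then*

$$N+1\geqslant c\,\Lambda(n)^c/k.$$

*The divisor $k$ can be omitted if $s\geqslant65k/64$ or $n\geqslant256$.*

We use two families with a common structure. Take unit vectors $v_{i,l}$, where $1\leqslant i\leqslant b$ and $1\leqslant l\leqslant L$, such that vectors with different first indices are orthogonal. Let $\omega$ be uniform on $\{1,\dots,L\}^b$, and put

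$$R_0=\frac R{\sqrt b}=\frac{\kappa\varepsilon}{2\sqrt b},\qquad z(\omega)=R_0\sum_{i=1}^bv_{i,\omega_i}.$$

For $0<\delta\leqslant1$, let

$$K=\{\mathbb E[f(\omega)z(\omega)]:0\leqslant f\leqslant1/\delta,\ \mathbb Ef=1\},\qquad K_\omega=\operatorname{conv}(K\cup\{z(\omega)\}).$$

The compact convex set $K$ is a zonoid trimmed region in the sense of [12]. We write $\mathbb P_f$ for the probability with density $f$, so that $\mathbb P\geqslant\delta\,\mathbb P_f$.

**Lemma 4.2.** *Let $Q_1,\dots,Q_r$ be closed half-spaces such that*

(a) *each $z(\omega)$ lies outside at most $k$ of them;*

(b) *each point within $\varepsilon$ of $K$ is at distance greater than $\varepsilon$ from more than $s$ of them.*

*Then the instances $U_1=P_{K_\omega}$, $T_j=P_{Q_j}$ satisfy* (H). *An algorithm that evaluates $U_1$ at most $N$ times and solves each of them with probability at least $2/3$ has $(N+1)\delta\geqslant2/3$.*

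*Proof.* Condition (a) gives (H). Fix $x$. The event

$$\langle x-P_Kx,z(\omega)-P_Kx\rangle>0$$

has probability less than $\delta$. Otherwise its normalized indicator would define a point of $K$ that violates (2.2). Outside this event, (2.2) shows that $P_{K_\omega}x=P_Kx$.

Fix the random choices of the algorithm and run it with $U_1=P_K$, for at most $N$ evaluations. With probability at least $1-(N+1)\delta$ over $\omega$, the mappings $P_K$ and $P_{K_\omega}$ agree at all evaluation points and at the output. The run with $P_{K_\omega}$ then has the same output, which fails (1.2) by (b). Averaging over the random choices proves the lemma. □

We also need a tail estimate. If $X$ is a sum of $b$ independent indicators and $\mathbb EX\leqslant pb$, where $0<p\leqslant1$, then

$$\mathbb P(X\geqslant b/2)\leqslant p^{b/2}\,\mathbb Ep^{-X}\leqslant(4p)^{b/2}.\tag{4.1}$$

Indeed, $\mathbb Ep^{-X}\leqslant(1+\mathbb EX/(pb))^b\leqslant2^b$ by the arithmetic–geometric mean inequality.

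In both examples below we may assume that $\delta\leqslant1$, since the inequality $(N+1)\delta\geqslant2/3$ is otherwise trivial. Put

$$E_1=k\ln\Big(1+\frac ns\Big),\qquad E_2=n\ln\Big(1+\frac k{\Delta+n}\Big).$$

**Example 4.3.** Suppose that $\gamma:=kn/s\geqslant2^{20}$. Choose

$$b=\min\{k,\lfloor2^{-20}\gamma\rfloor\},\quad L=\Big\lfloor\frac s{16k}\sqrt{\frac\gamma b}\Big\rfloor,\quad g=\Big\lfloor\frac kb\Big\rfloor,\quad\delta=3\Big(\frac b\gamma\Big)^{b/20}.$$

Since $bL\leqslant s\gamma/k=n\leqslant d$, we can take the $v_{i,l}$ orthonormal. Since $\gamma\leqslant(k\kappa/s)^2$, we have $16L\sqrt b\leqslant\kappa$, that is, $R_0\geqslant8\varepsilon L$.

Use $g$ copies of each half-space $\{x:\langle x,v_{i,l}\rangle\leqslant0\}$. Then $r=gbL\leqslant k\kappa$, and (a) holds because $gb\leqslant k$.

Suppose that (b) fails. Then for some $x=\mathbb E[fz]\in K$ the set

$$\Sigma=\{(i,l):\langle x,v_{i,l}\rangle>2\varepsilon\}$$

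has at most $s/g$ elements. Let $X$ count the indices $i$ with $(i,\omega_i)\in\Sigma$. We have $\langle x,v_{i,l}\rangle=R_0\mathbb P_f(\omega_i=l)$, so

$$\mathbb P_f\big((i,\omega_i)\notin\Sigma\big)\leqslant2\varepsilon L/R_0\leqslant1/4.$$

Markov's inequality gives $\mathbb P_f(X\geqslant b/2)\geqslant1/2$, and hence $\mathbb P(X\geqslant b/2)\geqslant\delta/2$.

On the other hand,

$$\frac{\mathbb EX}b=\frac{|\Sigma|}{bL}\leqslant\frac{2s}{kL}\leqslant64\sqrt{\frac b\gamma}\leqslant\frac14\Big(\frac b\gamma\Big)^{1/10}.$$

By (4.1), $\mathbb P(X\geqslant b/2)\leqslant\delta/3$. This contradiction proves (b).

If $b=k$, then $\frac b{20}\ln\frac\gamma b\geqslant E_1/40$. Otherwise $b\geqslant2^{-21}\gamma$, and $\frac b{20}\ln\frac\gamma b\geqslant b\ln2\geqslant2^{-22}E_1$ because $E_1\leqslant\gamma$. Lemma 4.2 gives

$$N+1\geqslant\tfrac29\exp(2^{-22}E_1).\tag{4.2}$$

**Example 4.4.** Suppose that $n\geqslant256$, that $u:=k/(\Delta+n)>64$, and that $d\geqslant2k$ or $\kappa\geqslant8k^2$. Choose

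$$b=\Big\lfloor\frac n{256}\Big\rfloor,\quad g=\Big\lfloor\frac{2\Delta}b\Big\rfloor+1,\quad L=\Big\lfloor\frac k{gb}\Big\rfloor+1,\quad\delta=3\Big(\frac4L\Big)^{b/4}.$$

Then $2\Delta<gb\leqslant2\Delta+b\leqslant k$. It follows that $L\geqslant u/2$ and $bL\leqslant2k$.

We choose the vectors so that $\langle v_{i,l},v_{i,l'}\rangle\leqslant1-\varphi$ for $l\neq l'$, where $R_0\varphi\geqslant8\varepsilon$. The last inequality is equivalent to $\kappa\varphi\geqslant16\sqrt b$.

* If $d\geqslant2k$, take orthonormal vectors and $\varphi=1$. The inequality holds because $256b\leqslant n\leqslant\kappa^2$.
* If $\kappa\geqslant8k^2$, take regular $L$-gons in $b$ orthogonal planes, which is possible because $2b\leqslant d$. We may use $\varphi=8/L^2$, and then $\kappa\varphi\geqslant64k^2/L^2\geqslant16b^2$.

Use $g$ copies of each half-space $\{x:\langle x,v_{i,l}\rangle\geqslant R_0\}$. Add $k-gb(L-1)$ half-spaces at distance greater than $R+2\varepsilon$ from the origin. Then $r=k+gb\leqslant2k$, and each $z(\omega)$ lies outside exactly $k$ of the half-spaces.

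Suppose that (b) fails at a point within $\varepsilon$ of $x=\mathbb E[fz]\in K$. That point is within $\varepsilon$ of at least $r-s=gb-\Delta>gb/2$ half-spaces, none of them among the added ones. Hence $b'>b/2$ distinct pairs $(i,l)$ satisfy

$$R_0-2\varepsilon\leqslant\langle x,v_{i,l}\rangle\leqslant R_0-R_0\varphi\,\mathbb P_f(\omega_i\neq l).$$

For each such pair, $\mathbb P_f(\omega_i=l)\geqslant3/4$. In particular, the pairs have distinct first indices.

Let $X$ count these pairs with $\omega_i=l$. As in Example 4.3, $\mathbb P(X\geqslant b'/2)\geqslant\delta/2$. By (4.1), the same probability is at most $(4/L)^{b'/2}\leqslant\delta/3$. This proves (b).

Since $L/4\geqslant u/8\geqslant(1+u)^{1/4}$ and $b\geqslant n/512$, Lemma 4.2 gives

$$N+1\geqslant\tfrac29\exp(2^{-13}E_2).\tag{4.3}$$

*Proof of Theorem 4.1.* By Lemma 2.4 (iii), $\ln\Lambda(n)\leqslant E_1+E_2$.

First, suppose that $k\leqslant64(\Delta+n)$. This includes the case $s\geqslant65k/64$. Then $s+n\leqslant65(\Delta+n)$, so

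$$E_2\leqslant\frac{kn}{\Delta+n}\leqslant\frac{65kn}{s+n}\leqslant65E_1.$$

If $kn/s\geqslant2^{20}$, then (4.2) gives $N+1\geqslant c\Lambda(n)^c$. Otherwise $\Lambda(n)$ is bounded by an absolute constant, and the same inequality is trivial for small $c$.

Second, suppose that $k>64(\Delta+n)$. Then $d\geqslant2k$ or $\kappa\geqslant8k^2$, and $E_1\leqslant n\leqslant E_2$. If $n\geqslant256$, then (4.3) gives $N+1\geqslant c\Lambda(n)^c$. If $n<256$, Lemma 2.4 (ii) gives $\Lambda(n)\leqslant(k+1)^{256}$, so $c\Lambda(n)^c/k\leqslant1$ for $c\leqslant1/256$. □

**Remark 4.5.** Some restriction is necessary in finite dimension. By (2.3), every $x$ with $\|x-z\|<1$ is a solution of the cut system. For fixed $d$ and $\kappa$, searching a finite net therefore takes $O(m)$ evaluations. For $s=k\to\infty$, however, $\Lambda(n)$ grows like $k^n$.

## 5. Conclusion

The cost of solving the split common fixed point problem with $k$ arbitrary mappings and $s$ permitted violations is governed by $\binom{s+n}{k}/\binom sk$, where $n=\min\{d,k\kappa^2/s\}$. The upper and lower bounds agree up to a constant power and polynomial factors. This holds for all $1\leqslant k\leqslant s$ and $\kappa\geqslant1$ in infinite-dimensional Hilbert spaces. In finite dimension it holds unless $s<65k/64$, $d<2k$ and $\kappa<8k^2$ simultaneously, and we have not determined the complexity in that remaining range. Our absolute constants are large, and we make no claim about the practical speed of the algorithms.
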